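\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,mathtools,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\pp}{\mathsf{p}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{On Strongly Log-Concave Sampling to Fixed Accuracy per Coordinate\\ at Nearly the Cost of Optimization}
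\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that adapting the dissipation of a sampler to curvature reduces sampling to optimization, when accuracy is measured per coordinate. For a strongly convex, smooth $C^2$ potential on $\R^d$ with condition number $\kappa$, a sample with KL error $\epsilon d$ is obtained from $\mathrm{poly}(\log\kappa,1/\epsilon)$ convex minimizations and Gaussian draws, using the Hessian at $\mathcal{O}(\log\log\kappa)$ points. If the Hessians are Lipschitz and we start within the effective radius of the target from its mode, this yields the accelerated rates of optimization: $\sqrt{\kappa}$ gradients, $n+\sqrt{n\kappa}$ component gradients for averages of $n$ smooth convex functions, and $\sum_i\sqrt{L_i/\mu}$ partial derivatives. The overhead is polynomial in $1/\epsilon$ and only polylogarithmic in $\kappa$, the dimension and the Lipschitz constant of the Hessians.
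\end{abstract}

\section{Introduction}
Hamiltonian samplers for $\pi\propto e^{-f}$ are used in the hope that momentum will do for sampling what it does for convex optimization. Throughout, $f\in C^2(\R^d)$ satisfies
\begin{equation}\label{eqn:class}
\mu I\preceq\nabla^2f\preceq LI,\qquad \kappa:=L/\mu,\qquad \ell:=\log(e\kappa),
\end{equation}
and $x^\star$ is its minimizer. Much of the behavior of these samplers is visible in the dynamics
\begin{equation}\label{eqn:langevin}
dx_t=v_t\,dt\qquad dv_t=-\nabla f(x_t)\,dt-\Gamma v_t\,dt+\sqrt{2\Gamma}\,dB_t\,,
\end{equation}
where the friction matrix $\Gamma$ plays the role of the velocity refreshment rate. Jiang \cite{jiang} identified this dissipation as the quantity behind several ways of accelerating Hamiltonian Monte Carlo (HMC) on quadratic potentials. One of them refreshes each eigendirection at a rate proportional to its curvature. It needs the whole spectrum, and for general potentials \cite{jiang} proposes, as a heuristic, to estimate the curvature locally. The same paper points out that the natural accuracy requirement is $W_2\le\varepsilon\sqrt{d/\mu}$, a small fraction of the effective radius of $\pi$. We adopt the stronger requirement
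\begin{equation}\label{eqn:goal}
\KL(\rho\,\|\,\pi)\le\epsilon d\,.
\end{equation}
By Talagrand's inequality \cite{ov}, it implies $W_2^2(\rho,\pi)\le2\epsilon d/\mu$. More generally it implies $W_2^2\le2\epsilon d$ in the norm $\|x\|_A=(x^\top Ax)^{1/2}$, for every $A\succ0$ with $\nabla^2f\succeq A$. The Langevin algorithm reaches \eqref{eqn:goal} with $\tilde{\mathcal O}(\kappa/\epsilon)$ gradients \cite{dmm}, which for fixed $\epsilon$ is the cost of gradient descent. We ask whether the faster rates of optimization can be reached too. A typical instance is a Bayesian posterior with $f=\frac1n\sum_if_i$. Its mode can be found with $\tilde{\mathcal O}(n+\sqrt{n\kappa})$ component gradients in any dimension, and one would like a sample for the same price.

To see how curvature-adapted dissipation could help, take the overdamped limit of \eqref{eqn:langevin}. This is Langevin dynamics with mobility $P\propto\Gamma^{-1}$, and its Euler step is one-step HMC with mass matrix $P^{-1}$. If $f$ is quadratic and $\Gamma\propto\nabla^2f$, all modes relax at the same speed. The condition number then leaves the number of steps and enters the cost of each step. That step is a convex minimization, which any accelerated optimizer can perform. We show that this mechanism works for every potential satisfying \eqref{eqn:class}. Below, $C$ denotes universal constants.

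\begin{theorem}[Reduction to optimization]\label{thm:ideal}
Assume \eqref{eqn:class} and let $\epsilon\in(0,1]$. Algorithm \ref{alg:mobility} followed by Algorithm \ref{alg:sampler} returns a point whose law satisfies \eqref{eqn:goal}. They use the Hessian of $f$ at no more than $C(1+\log\ell)$ points, and at most $C(\ell/\epsilon)^C$ Gaussian draws and exact convex minimizations. Each objective is a convex quadratic plus a sum of at most $C(\ell/\epsilon)^C$ copies of $f$. None of these counts depends on $d$.
\end{theorem}

Suitably written, these minimizations have the same condition number as $f$, and the same finite-sum and coordinate structure. This gives the following bounds, in which we count queries and allow exact real arithmetic.

\begin{theorem}[Accelerated rates]\label{thm:rates}
Assume \eqref{eqn:class}, that $\nabla^2f$ is $M$-Lipschitz in operator norm, and that we are given the problem constants and a point $x_0$ with $\|x_0-x^\star\|\le\sqrt{d/\mu}$. For $\epsilon\in(0,1]$ put
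\[
\Lambda:=C\Big(\frac{\ell+\log(1+M\sqrt d/\mu^{3/2})}{\epsilon}\Big)^{C}.
\]
A point whose law satisfies \eqref{eqn:goal} can be computed from
\begin{enumerate}
\item[(a)] $\Lambda\sqrt\kappa$ evaluations of $\nabla f$;
\item[(b)] $\Lambda(n+\sqrt{n\kappa})$ evaluations of component gradients, if $f=\frac1n\sum_{i=1}^nf_i$ and each $f_i$ is convex and $L$-smooth with $M$-Lipschitz Hessian;
\item[(c)] $\Lambda\sum_{i=1}^d\sqrt{L_i/\mu}$ evaluations of single partial derivatives, if $\partial_{ii}f\le L_i$ for each $i$.
\end{enumerate}
\end{theorem}

Conversely, sampling at a small constant $\epsilon$ solves the optimization problem (see the end of Section \ref{sec:cost}). The exponent of $1/\epsilon$ in our bounds is large, and we have not tried to optimize it. The theorems concern fixed accuracy per coordinate and do not give competitive bounds in total variation.

\subsection{Related Work}
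In continuous time, acceleration beyond quadratics is known in $\chi^2$ \cite{luwang} and in KL divergence \cite{lu,mitra}. Turning it into a query bound has been harder, and standard splittings of \eqref{eqn:langevin} provably fail to accelerate from a cold start \cite{bourabee}. The first bound sublinear in $\kappa$ is due to \cite{acz}. It was followed by $\tilde{\mathcal O}(\kappa^{2/3}d^{1/3})$ \cite{ccrz} and, from a warm start, $\tilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ \cite{bps}. For $\kappa\le2$ and unrestricted computation, $d^{o(1)}$ queries suffice \cite{openai}. For finite sums, \cite{lst,ccdr} together give $\tilde{\mathcal O}(n+\kappa\sqrt{nd})$. The Gibbs sampler mixes in $\tilde{\mathcal O}(\kappa d)$ coordinate updates \cite{alz}, and an accelerated version exists for conditionally conjugate models \cite{accgibbs}. These works aim at a finer accuracy than \eqref{eqn:goal}, and the general-purpose bounds among them do not need a Lipschitz Hessian. We know of no earlier result that attains any of the three rates of Theorem \ref{thm:rates} for general potentials with polylogarithmic dependence on $d$ and $M$, even at a fixed small $\epsilon$.

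Gaussians can be sampled by solving one perturbed optimization problem \cite{py}. The Newton--Langevin diffusion converges at a rate free of $\kappa$ \cite{newton}, but it has a position-dependent mobility, and its discretization is analyzed under self-concordance \cite{ahn}. Our sampler combines the Moreau envelope approach of \cite{dmp} with the convex analysis of \cite{dmm}. The construction of the mobility borrows from convex geometry. We use the $\ell$-position of Figiel, Tomczak-Jaegermann and Pisier \cite{pisier} as a black box, and the idea of repeatedly taking a root of the distortion goes back to Kuperberg \cite{kuperberg}. Algorithms that compute such ellipsoids explicitly, e.g.\ \cite{dv}, have a cost that grows with $d$. Lemmas \ref{lem:localize} and \ref{lem:smooth} are entropic versions of the Sudakov, dual Sudakov and Rogers--Shephard arguments \cite{agm}.

\section{Quadratic Potentials}\label{sec:quadratic}
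From now on we rescale so that $\mu=1$ and $L=\kappa$, and in the analysis we take $f(x^\star)=0$. The letter $\xi$ denotes a standard Gaussian vector. Set
\[
J:=\lceil\log_{4/3}\ell\,\rceil,\qquad\kappa_j:=\kappa^{(3/4)^j},\qquad\text{so that }\kappa_J\le e\,.
\]
The mobility is built by the following recursion. Each round probes $f$ at a scale larger than the current one, and enlarges the mobility in the directions where little curvature is found.

\begin{algorithm}[H]
\caption{Curvature-adapted mobility}\label{alg:mobility}
\begin{algorithmic}
\State $P_0=I/\kappa$
\For{$j=0,\cdots,J-1$}
\State Set $r=\kappa_j^{1/4}$ and $T=r^2P_j$, and draw $y\sim\N(0,T)$
\State $(x_+,x_-)=\argmin\; f(x_+)+f(x_-)+\|\frac12(x_+-x_-)-y\|^2_{T^{-1}}$
\State $H=2\big(\nabla^2f(x_+)^{-1}+\nabla^2f(x_-)^{-1}\big)^{-1}$
\State $P_{j+1}=P_j+r^{-1}(H+T^{-1})^{-1}$
\EndFor
\State\Return $P=P_J$
\end{algorithmic}
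\end{algorithm}

Only the points $x_\pm$ have to be stored (Section \ref{sec:cost}). Whatever these points are, $H\succeq I$ gives
\begin{equation}\label{eqn:crude}
I/\kappa\preceq P_j\preceq(J+1)I\,.
\end{equation}
We measure progress by the potential $\Psi(P,a):=\tr P^{1/2}+\tr(aP)^{-1/2}$.

\begin{lemma}[One round]\label{lem:round}
Let $P,H\succ0$ and $r\ge1$. Put $T=r^2P$, $G=(H+T^{-1})^{-1}$ and $G_*=(H^{-1}+T)^{-1}$. Then
\[
\Psi(P+G/r,\,r^3)\le\Psi(P,r^4)+\tfrac12\tr(GT^{-1/2})+\tfrac12\tr(G_*T^{1/2})\,.
\]
\end{lemma}
\begin{proof}
Let $R=(r^4P)^{-1}=r^{-2}T^{-1}$ and $D=(I+T^{1/2}HT^{1/2})^{-1}$, so $0\preceq D\preceq I$. Then
\[
P+G/r=r^{-2}\,T^{1/2}(I+rD)T^{1/2},\qquad R+G_*/r=r^{-2}\,T^{-1/2}\big(I+r(I-D)\big)T^{-1/2}.
\]
Since $(1+rt)(1+r(1-t))\ge r$ for $t\in[0,1]$, we get $\big(r^3(P+G/r)\big)^{-1}\preceq R+G_*/r$. The function $A\mapsto\tr A^{1/2}$ is monotone and concave, so $\tr(A+B)^{1/2}\le\tr A^{1/2}+\frac12\tr(A^{-1/2}B)$. Apply this with $A=P$ and with $A=R$, and use $P^{-1/2}=rT^{-1/2}$ and $R^{-1/2}=rT^{1/2}$.
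\end{proof}

The loop of Algorithm \ref{alg:mobility} commutes with linear changes of variables. If $f$ is quadratic, we may therefore work in the coordinates in which $\nabla^2f=I$. There $\Psi(P_0,\kappa)\le2d$, and both traces in Lemma \ref{lem:round} equal $\tr T^{1/2}(I+T)^{-1}\le d/2$. Hence $\Psi(P,\kappa_J)\le(2+J/2)d$. In this averaged sense, the friction $P^{-1}$ matches the Hessian up to a power of $\log\log\kappa$.

\section{General Strongly-Convex, Smooth Potentials}\label{sec:general}
Stiff directions cannot be ignored, even though they contribute little to the Euclidean $W_2$. Think of $d/2$ copies of a planar Gaussian confined to a thin wedge $|x_2|\le\alpha x_1$. The width of the wedge tilts the law of each $x_1$ by the factor $x_1$, and isotropic smoothing at a scale much larger than $\alpha$ erases this tilt. Each direction must be resolved at its own scale.

We write $\ent$ for differential entropy, $\MI$ for mutual information, and $Z_\phi=\int e^{-\phi}$. We often use the Gibbs inequality
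\begin{equation}\label{eqn:gibbs}
\E\phi(X)-\ent(X)+\log Z_\phi=\KL\big(\mathrm{law}(X)\,\|\,e^{-\phi}/Z_\phi\big)\ge0\,,
\end{equation}
the bound $\E_\pi f\le\E_\pi\langle\nabla f(x),x-x^\star\rangle=d$, and $\log\det(I+A)\le\tr A^{1/2}$ for $A\succeq0$.

\subsection{Estimating the Curvature}
Define the symmetrized potential
\[
s(w):=\min_c\tfrac12\big[f(c+w)+f(c-w)\big]\,.
\]
It is even and $s(0)=0$. By the implicit function theorem the minimizer $c(w)$ is $C^1$ and $s$ is $C^2$. Taking a Schur complement shows that $\nabla^2s(w)$ is the harmonic mean of the two matrices $\nabla^2f(c(w)\pm w)$. In particular $I\preceq\nabla^2s\preceq\kappa I$. Let $s^*\ge0$ be the convex conjugate of $s$. The next lemma supplies a substitute for the inverse Hessian of a quadratic. It is used only in the analysis.

\begin{lemma}[Reference matrix]\label{lem:reference}
There are a universal constant $C_0\ge1$ and a matrix $\Sigma\succ0$ such that, with $\lambda:=C_0\ell$,
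\[
\E\,s(\Sigma^{1/2}\xi/\lambda)\le d\qquad\text{and}\qquad\E\,s^*(\Sigma^{-1/2}\xi/\lambda)\le d\,.
\]
\end{lemma}
\begin{proof}
The symmetric body $\{s\le d\}$ lies between the Euclidean balls of radii $\sqrt{2d/\kappa}$ and $\sqrt{2d}$. Let $\|\cdot\|_\circ$ be its norm and $\|\cdot\|_*$ the dual norm. We use the following theorem \cite[Theorems 2.5 and 3.11]{pisier}: for a norm on $\R^d$ at Banach--Mazur distance $D$ from the Euclidean norm, there is $\Sigma\succ0$ with
\[
\big(\E\|\Sigma^{1/2}\xi\|_\circ^2\big)^{1/2}\big(\E\|\Sigma^{-1/2}\xi\|_*^2\big)^{1/2}\le Cd\,(1+\log D)\,.
\]
Here $D\le\sqrt\kappa$. After rescaling $\Sigma$, both $\|\Sigma^{1/2}\xi\|_\circ$ and $\|\Sigma^{-1/2}\xi\|_*/d$ have $L^2$ norm at most $C\sqrt\ell$. For $p\ge2$, the $L^p$ norm of a norm of a Gaussian vector is at most $C\sqrt p$ times its $L^2$ norm. So for $p=2\ell$ both have $L^p$ norm at most $C_1\ell$, with $C_1\ge1$ universal. Next,
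\[
s(w)\le d+\kappa d\,\|w\|_\circ^p\,,\qquad s^*(v)\le d+\kappa d\,(\|v\|_*/d)^p\,.
\]
The first bound is clear if $\|w\|_\circ\le1$, and otherwise follows from $s(w)\le\frac\kappa2\|w\|^2\le\kappa d\|w\|_\circ^2$. For the second, $\|v\|_*\le d$ implies $\langle v,w\rangle\le d\|w\|_\circ\le d+s(w)$ for all $w$, and otherwise we use $s^*(v)\le\frac12\|v\|^2\le\frac{\kappa}{4d}\|v\|_*^2$. With $eC_1\ell$ in place of $\lambda$, both expectations are thus at most $d+\kappa de^{-p}\le2d$. By convexity, $C_0=2eC_1$ works.
\end{proof}

We say that we work in \emph{reference coordinates} after the linear change of variables that makes $\Sigma=I$. It turns $P$ into $\hat P:=\Sigma^{-1/2}P\Sigma^{-1/2}$. In these coordinates the Fenchel--Young inequality gives, for random vectors $w,v$ coupled in any way with $\xi$,
\begin{equation}\label{eqn:width}
\E\langle w,\xi\rangle\le\lambda\big(d+\E s(w)\big),\qquad\E\langle v,\xi\rangle\le\lambda\big(d+\E s^*(v)\big)\,.
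\end{equation}

\begin{proposition}[Quality of the mobility]\label{prop:mobility}
With $\beta:=7(J+1)\lambda$, the output of Algorithm \ref{alg:mobility} satisfies
\begin{equation}\label{eqn:good}
\E\big[\tr\hat P^{1/2}+\tr\hat P^{-1/2}\big]\le\beta d\,.
\end{equation}
This remains true if each round uses the Hessians at random points $\tilde x_\pm$ in place of $x_\pm$, provided that $\eta:=\max_\pm\|\nabla^2f(\tilde x_\pm)-\nabla^2f(x_\pm)\|_{op}$ has $\E\eta\le((J+1)\kappa)^{-1/2}$ in each round.
\end{proposition}
\begin{proof}
Let $\Psi_j=\Psi(\hat P_j,\kappa_j)$. Since $s\ge\frac12\|\cdot\|^2$ and $s^*\ge\frac1{2\kappa}\|\cdot\|^2$, Lemma \ref{lem:reference} bounds both $\tr\Sigma$ and $\tr(\kappa\Sigma)^{-1}$ by $2\lambda^2d$. By Cauchy--Schwarz, $\Psi_0=\tr(\kappa\Sigma)^{-1/2}+\tr\Sigma^{1/2}\le3\lambda d$.

Now work in reference coordinates, condition on the rounds before round $j$, and write $y=T^{1/2}\xi$. The point $w=\frac12(x_+-x_-)$ minimizes $s(w)+\frac12\|w-y\|^2_{T^{-1}}$, and $H=\nabla^2s(w)$. With $v=\nabla s(w)$, the optimality condition reads
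\[
T^{-1/2}w+T^{1/2}v=\xi\,.
\]
It follows that $s(w)+s^*(v)=\langle T^{-1/2}w,T^{1/2}v\rangle\le\|\xi\|^2/4$. Differentiating the optimality condition gives the bounded Jacobians $\partial w/\partial\xi=GT^{-1/2}$ and $\partial v/\partial\xi=G_*T^{1/2}$, in the notation of Lemma \ref{lem:round}. Gaussian integration by parts and \eqref{eqn:width} yield
\[
\E\big[\tr(GT^{-1/2})+\tr(G_*T^{1/2})\big]=\E\langle w+v,\xi\rangle\le\tfrac94\lambda d\,.
\]
By Lemma \ref{lem:round}, an exact round increases the expected potential by at most $\frac98\lambda d$.

Return to the original coordinates, where all Hessians are at least $I$. Replacing $x_\pm$ by $\tilde x_\pm$ changes each Hessian by a factor of at most $1+\eta$ in the positive semidefinite order, in either direction. The same then holds for $H$ and $P_{j+1}$, so $\Psi_{j+1}$ grows by a factor of at most $1+\eta$. By \eqref{eqn:crude} we always have $\Psi_{j+1}\le\sqrt{(J+1)\kappa}\,\Psi_0$, so the replacement costs at most $3\lambda d$ in expectation. Hence $\E\Psi_J\le(3+\frac{33}8J)\lambda d$. Multiplying by $\sqrt{\kappa_J}\le\sqrt e$ gives \eqref{eqn:good}.
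\end{proof}

\subsection{Localization and Smoothing}
Fix $P\succ0$ and the parameters
\begin{equation}\label{eqn:parameters}
\delta:=\frac{\epsilon}{108\,\ell},\qquad u:=\frac{\delta^3}{\beta^2},\qquad\sigma:=\frac{\beta^2}{\delta^2},\qquad Q:=u^2P\,.
\end{equation}
We show that only the scales between $u^2P$ and $\sigma^2P$ matter for the free energy. Their ratio is polynomial in $\ell/\epsilon$, and it will take the place of $\kappa$.

\begin{lemma}[Large scales]\label{lem:localize}
There is a probability measure $\nu$ with $\mathrm{Cov}(\nu)\preceq\sigma^2P$ and
\[
\KL(\nu\,\|\,\pi)\le3\delta d+\frac{\delta}{2\beta}\tr\hat P^{-1/2}.
\]
\end{lemma}
\begin{proof}
Work in reference coordinates. Let $X\sim\pi$, $O_t=X+t\xi$ with $\xi$ independent of $X$, $X_t=\E[X\mid O_t]$ and $m(t)=\E\|X-X_t\|^2$. The orthogonality relation $\E\langle X_t-X,O_t\rangle=0$ gives $m(t)=t\,\E\langle X_t,\xi\rangle$. The vector $w=\frac12(X_t-x^\star)$ has $\E s(w)\le\frac12\E f(X_t)\le d/2$, so \eqref{eqn:width} gives $m(t)\le3\lambda dt$. By the I-MMSE formula \cite{gsv},
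\[
\MI(X;O_t)=\int_t^\infty m(t')\,t'^{-3}\,dt'\le3\lambda d/t\,.
\]
Let $O=X+\sigma\hat P^{1/2}\xi'$ with a further independent standard Gaussian $\xi'$. Then
\[
\MI(X;O\mid O_t)\le\ent(O-O_t)-\ent(O-X)=\tfrac12\log\det\big(I+t^2\sigma^{-2}\hat P^{-1}\big)\le\frac t{2\sigma}\tr\hat P^{-1/2}.
\]
Take $t=\beta/\delta$ and add the two bounds. Since $\lambda\le\beta$, this bounds $\MI(X;O)$ by the quantity in the statement. Now $\MI(X;O)$ is the mean of $\KL(\mathrm{law}(X\mid O)\,\|\,\pi)$, so some conditional law $\nu$ satisfies the same bound. Its potential has Hessian at least $(\sigma^2\hat P)^{-1}$, and the Brascamp--Lieb inequality gives the covariance bound.
\end{proof}

For the small scales, define the Moreau envelope in the metric of a matrix $A\succ0$ by
\[
f^A(y):=\min_xf(x)+\tfrac12\|y-x\|^2_{A^{-1}}\,,
\]
and let $\prox_A(y)$ be the minimizer. For $x=\prox_A(y)$ we have $y-x=A\nabla f(x)=A\nabla f^A(y)$ and $\nabla^2f^A(y)=(\nabla^2f(x)^{-1}+A)^{-1}$.

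We also need a way to replace an arbitrary perturbation by an independent one. If $X,U$ are square integrable, $\ent(X+U)$ is finite, and $V\sim\N(0,B)$ is independent of $(X,U)$, then
\begin{align}
\ent(X+U)&=\ent(X+U\mid U-V)+\MI(X+U;U-V)\le\ent(X+V)+\MI(U;U-V)\nonumber\\
&\le\ent(X+V)+\tfrac12\log\det\big(I+B^{-1}\E[UU^\top]\big)\,.\label{eqn:decouple}
\end{align}
The first inequality uses $X+U-(U-V)=X+V$ and data processing. The second uses the fact that Gaussians maximize entropy at a given covariance.

\begin{lemma}[Small scales]\label{lem:smooth}
$\displaystyle\log Z_{f^{4Q}}-\log Z_f\le6\delta d+\frac\delta{2\beta}\tr\hat P^{1/2}$.
\end{lemma}
\begin{proof}
Let $Y$ have density proportional to $e^{-f^{4Q}}$, and put $X=\prox_{4Q}(Y)$ and $U=Y-X$. Integration by parts gives $\E[UU^\top]=4Q\,\E[\nabla^2f^{4Q}(Y)]\,4Q\preceq4Q$. Let $\xi$ be independent of $Y$, and put
\[
w=\Sigma^{1/2}\xi/\lambda,\qquad V=\frac{2\delta^2}{1-\delta}\,w\,.
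\]
Since $\log Z_{f^{4Q}}=\ent(Y)-\E f^{4Q}(Y)\le\ent(Y)-\E f(X)$, inequality \eqref{eqn:decouple} gives
\[
\log Z_{f^{4Q}}\le\ent(X+V)-\E f(X)+\frac{u\lambda}{2\delta^2}\tr\hat P^{1/2}.
\]
As $u\lambda/\delta^2\le\delta/\beta$, it remains to show that
\begin{equation}\label{eqn:rs}
\ent(X+V)\le\E f(X)+\log Z_f+6\delta d\,.
\end{equation}
Let $a_\pm=c(w)\pm w$. By Lemma \ref{lem:reference}, $\E f(a_+)+\E f(a_-)=2\E s(w)\le2d$. Take $W\sim\pi$ independent of $(X,\xi)$, and form the convex combinations
\[
S_1=(1-\delta)W+\delta a_-\,,\qquad S_2=(1-\delta)X+\delta\big[(1-\delta)W+\delta a_+\big]\,.
\]
They are chosen so that $S_2-\delta S_1=(1-\delta)(X+V)$. Therefore
\begin{align*}
\ent(S_1)+\ent(S_2)&\ge\ent(S_2-\delta S_1,\,S_1)\ge\ent(S_2-\delta S_1)+\ent(S_1\mid X,\xi)\\
&=\ent(X+V)+\ent(W)+2d\log(1-\delta)\,.
\end{align*}
On the other hand, \eqref{eqn:gibbs}, the convexity of $f$ and $f\ge0$ give
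\begin{align*}
\ent(S_1)&\le\log Z_f+\E f(W)+\delta\,\E f(a_-)=\ent(W)+\delta\,\E f(a_-)\,,\\
\ent(S_2)&\le\log Z_f+\E f(X)+\delta d+\delta\,\E f(a_+)\,.
\end{align*}
These inequalities and $-2\log(1-\delta)\le3\delta$ prove \eqref{eqn:rs}.
\end{proof}

\subsection{Replicas with a Free Center}
Lemma \ref{lem:localize} does not tell us where $\nu$ is centered. Moreover \eqref{eqn:good} is only a trace bound, so a few directions may have far too much friction, and a single chain might take very long to travel along them. We therefore run $N$ replicas, let the dynamics act on their relative positions only, and find their common center $c$ by optimization. Replacing an integral over $c$ by a minimum costs about $d\log\kappa$ in free energy, and this cost is shared among the replicas. Set
\[
\kappa':=1+\kappa/u^2,\qquad N:=\lceil\delta^{-1}\log\kappa'\rceil,\qquad K:=\lceil\beta^8/\delta^{12}\rceil,
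\]
and for $y=(y^1,\dots,y^N)\in\R^{Nd}$ let $x^1(y),\dots,x^N(y),c_0(y)$ attain
\begin{equation}\label{eqn:joint}
F(y):=\min_{x^1,\dots,x^N,c}\ \sum_{a=1}^N\Big[f(x^a)+\tfrac12\|y^a+c-x^a\|^2_{Q^{-1}}\Big]=\min_c\sum_{a=1}^Nf^Q(y^a+c)\,.
\end{equation}

\begin{algorithm}[H]
\caption{One-step HMC for replicas with a free center}\label{alg:sampler}
\begin{algorithmic}
\Require Mobility $P$ from Algorithm \ref{alg:mobility}, $Q=u^2P$
\State Set $y=0$ and draw $k$ uniformly from $\{1,\dots,K\}$
\For{$i=1,\cdots,k$}
\State Draw independent $\zeta^1,\dots,\zeta^N\sim\N(0,Q)$ and let $\bar\zeta$ be their average
\State $y^a\gets y^a-\delta\big(y^a+c_0(y)-x^a(y)\big)+\sqrt{2\delta}\,(\zeta^a-\bar\zeta)$, simultaneously for all $a$
\EndFor
\State Draw $\zeta\sim\N(0,Q)$ and set $Y_k=y^1+c_0(y)+\zeta/\sqrt N$
\State\Return $\prox_Q(Y_k)$
\end{algorithmic}
\end{algorithm}

Each iteration is one leapfrog step of length $\sqrt{2\delta}$ for the potential $F$ on the subspace $\mathcal V=\{\sum_ay^a=0\}$, with mass matrix $Q^{-1}$ and full refreshment.

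\begin{proposition}[Free energy of one replica]\label{prop:replica}
Fix $P$ satisfying \eqref{eqn:crude}, and for fixed $k$ let $\Delta_k:=\E f^Q(Y_k)-\ent(Y_k)+\log Z_f$. Then
\[
\frac1K\sum_{k=1}^K\Delta_k\le5\delta d+\frac\delta{2\beta}\tr\hat P^{-1/2}.
\]
\end{proposition}
\begin{proof}
Write $g=f^Q$. By \eqref{eqn:crude}, $Q^{-1}/\kappa'\preceq(I+Q)^{-1}\preceq\nabla^2g\preceq Q^{-1}$. Linear changes of variables preserve $\Delta_k$, so we may assume $Q=I$. Then $g$ is $1$-smooth and $1/\kappa'$-strongly convex, and $F$ is convex and $1$-smooth. Its gradient $(y^a+c_0(y)-x^a(y))_a$ lies in $\mathcal V$ by the optimality of $c_0(y)$. So the loop is the Langevin algorithm for $F$ on $\mathcal V$ with step $\delta$.

Let $\rho_k$ be the law of $y$ after $k$ steps, and let $\mathcal F(\rho)=\E_\rho F-\ent(\rho)$, with entropy taken on $\mathcal V$. For any law $\bar\nu$ on $\mathcal V$ with finite entropy and second moment, \cite[Lemmas 3--5]{dmm} give
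\begin{equation}\label{eqn:evi}
2\delta\big[\mathcal F(\rho_{k+1})-\mathcal F(\bar\nu)\big]\le W_2^2(\rho_k,\bar\nu)-W_2^2(\rho_{k+1},\bar\nu)+2\delta^2Nd\,.
\end{equation}
This is the sum of the one-step inequality of gradient descent, the corresponding inequality for entropy along the heat flow, and the bound $\delta Nd$ on the energy added by the noise. Take $\nu$ from Lemma \ref{lem:localize}, and let $\bar\nu$ be the orthogonal projection of $\nu^{\otimes N}$ on $\mathcal V$. The projection removes the mean of $\nu$, so $W_2^2(\rho_0,\bar\nu)\le Nd\sigma^2/u^2=Nd\beta^8/\delta^{10}$. Summing \eqref{eqn:evi},
\begin{equation}\label{eqn:average}
\frac1K\sum_{k=1}^K\mathcal F(\rho_k)\le\mathcal F(\bar\nu)+\tfrac32\delta Nd\,.
\end{equation}

We now compare both sides with single-replica quantities. By strong convexity, the integral of $\exp(-\sum_ag(y^a))$ over the $d$-dimensional fiber $y+\mathcal V^\perp$ is at most $e^{-F(y)}(2\pi\kappa')^{d/2}$. Apply \eqref{eqn:gibbs} to the conditional laws of $\nu^{\otimes N}$ on these fibers, and use $g\le f$. This gives
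\begin{equation}\label{eqn:upper}
\mathcal F(\bar\nu)-\tfrac d2\log(2\pi\kappa')\le N\big[\E_\nu g-\ent(\nu)\big]\le N\big[\KL(\nu\,\|\,\pi)-\log Z_f\big]\,.
\end{equation}
Next let $y\sim\rho_k$ and $Y^a=y^a+c_0(y)+\zeta/\sqrt N$. The vector $(Y^a)_a$ projects to $y$ on $\mathcal V$, and given $y$ it is a Gaussian with identity covariance on the fiber. Its entropy is therefore $\ent(\rho_k)+\frac d2\log(2\pi e)$. By smoothness, $\E\sum_ag(Y^a)\le\E_{\rho_k}F+d/2$. Each $Y^a$ has the law of $Y_k$ by symmetry, so subadditivity of entropy gives
\begin{equation}\label{eqn:lower}
N\big[\E g(Y_k)-\ent(Y_k)\big]\le\mathcal F(\rho_k)-\tfrac d2\log(2\pi)\,.
\end{equation}
By \eqref{eqn:average}--\eqref{eqn:lower}, the average of $\Delta_k$ is at most $\KL(\nu\,\|\,\pi)+\frac32\delta d+\frac d{2N}\log\kappa'$. Lemma \ref{lem:localize} and the choice of $N$ finish the proof.
\end{proof}

It remains to check that the final proximal step loses little entropy. This is why Lemma \ref{lem:smooth} was stated for $4Q$.

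\begin{proposition}[Accuracy]\label{prop:accuracy}
If $P$ is random and satisfies \eqref{eqn:crude} and \eqref{eqn:good}, the law $\rho$ of the output of Algorithm \ref{alg:sampler} has $\KL(\rho\,\|\,\pi)\le\epsilon d/2$.
\end{proposition}
\begin{proof}
Condition on $P$ and $k$. Write $Y=Y_k$, $X=\prox_Q(Y)$ and $\Delta'=\log Z_{f^{4Q}}-\log Z_f$. Then $Y=X+Q\nabla f(X)$. The point $Y'=X+2Q\nabla f(X)$ satisfies
\[
f^{4Q}(Y')\le f(X)+\tfrac12\|\nabla f(X)\|_Q^2=f^Q(Y)\,,
\]
so \eqref{eqn:gibbs} gives $\ent(Y')-\ent(Y)\le\Delta_k+\Delta'$.

Both $Y$ and $Y'$ are images of $X$ under $C^1$ diffeomorphisms. Let $q_1,\dots,q_d$ be the eigenvalues of $Q\nabla^2f(X)$. They lie in $[0,\kappa]$ because $Q\preceq u^2(J+1)I\preceq I$. For such $q$,
\[
\log(1+q)\le\big(1+\log(1+q)\big)\frac q{1+q}\le2\ell\,\frac q{1+q}\le4\ell\log\frac{1+2q}{1+q}\,.
\]
The change of variables formula now gives
\[
\ent(Y)-\ent(X)=\E\sum_i\log(1+q_i)\le4\ell\,\big(\ent(Y')-\ent(Y)\big)\le4\ell\,(\Delta_k+\Delta')\,.
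\]
Since $f(X)\le f^Q(Y)$, we obtain $\KL(\mathrm{law}(X)\,\|\,\pi)\le\Delta_k+4\ell(\Delta_k+\Delta')$. By Proposition \ref{prop:replica}, Lemma \ref{lem:smooth} and \eqref{eqn:good}, the averages of $\Delta_k$ and $\Delta'$ over $k$ and $P$ are at most $\frac{11}2\delta d$ and $\frac{13}2\delta d$. Convexity of KL divergence gives $\KL(\rho\,\|\,\pi)\le54\,\ell\delta d=\epsilon d/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ideal}]
Combine Propositions \ref{prop:mobility} and \ref{prop:accuracy}. The algorithms use $2J$ Hessians, at most $J+K+2$ minimizations with at most $N$ copies of $f$ each, and at most $J+KN+1$ Gaussian draws.
\end{proof}

\section{Implementation with First-Order Methods}\label{sec:cost}
The definition of $P$ nests $J$ matrix inversions, and carrying them out one inside another would multiply their costs. We avoid this by writing each step as a single minimization. A \emph{replicated problem of size $m$} is
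\begin{equation}\label{eqn:replicated}
\min\Big\{\sum_{e=1}^m\phi_e(z_e):\ z\in z^0+E\otimes\R^d\Big\},
\end{equation}
where $E\subset\R^m$ is a known subspace, and each $\phi_e$ is $f$, or $\frac12\|\cdot\|^2$, or $\frac12\|\cdot\|^2_{\nabla^2f(x)}$ for a stored point $x$. Whatever $E$ is, the objective is $1$-strongly convex and $\kappa$-smooth on the feasible set, and projecting onto that set needs no queries.

\begin{lemma}[Unnesting]\label{lem:network}
Let $A$ be a positive multiple of $P_j$, and let $m=3\cdot2^j-2$. There are an explicit subspace $E\subset\R^m$ and vector $b\in\R^m$, not depending on $f$, and matrices $B_1,\dots,B_m$, each equal to $I$ or to a stored Hessian, such that
\begin{equation}\label{eqn:network}
\|w\|^2_{A^{-1}}=\min\Big\{\sum_e\|z_e\|^2_{B_e}:\ z\in E\otimes\R^d,\ \sum_eb_ez_e=w\Big\}\qquad\text{for all }w\,.
\end{equation}
\end{lemma}
\begin{proof}
These are the series and parallel rules for networks of matrices \cite{ad}. The identity and the inverse of a stored Hessian have representations with $m=1$. Replacing $b$ by $\sqrt t\,b$ represents $tA$. If $(E_1,b_1)$ and $(E_2,b_2)$ represent $A_1$ and $A_2$, then $(E_1\oplus E_2,(b_1,b_2))$ represents $A_1+A_2$. The subspace $\{(z_1,z_2)\in E_1\oplus E_2:b_1^\top z_1=b_2^\top z_2\}$, with the vector $(b_1,0)$, represents $(A_1^{-1}+A_2^{-1})^{-1}$. These operations build $P_{j+1}$ from two copies of $P_j$ and two inverse Hessians. So the sizes satisfy $m_0=1$ and $m_{j+1}=2m_j+2$.
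\end{proof}

Note that $m\le C\ell^3$. Substituting \eqref{eqn:network} for each quadratic penalty turns all minimizations in Algorithms \ref{alg:mobility} and \ref{alg:sampler} into replicated problems of size at most $N(m+1)$. For example, \eqref{eqn:joint} becomes a problem in the variables $x^a\in\R^d$ and $z^a\in E\otimes\R^d$, under the constraint that $x^a-y^a-\sum_eb_ez^a_e$ does not depend on $a$. The center $c_0(y)$ is recovered as the average of $x^a-y^a$.

A \emph{solver} is a possibly randomized method that maps a feasible point $z$ of \eqref{eqn:replicated} to a feasible point $z'$ with $\E\|z'-z^\star\|^2\le\frac12\|z-z^\star\|^2$, where $z^\star$ is the solution.

\begin{proposition}[Inexact solves]\label{prop:inexact}
Under the assumptions of Theorem \ref{thm:rates}, a point whose law satisfies \eqref{eqn:goal} can be computed with at most $\Lambda$ calls to a solver, on problems of size at most $C(\ell/\epsilon)^C$, and with no other access to $f$. Outside the solver, the only randomness needed is standard Gaussian vectors and the index $k$.
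\end{proposition}
\begin{proof}
Let $\pp$ denote quantities bounded by $(e\kappa/\epsilon)^C$, which may change from line to line. Fix a tolerance $\gamma\in(0,1)$ and put $\ell_\gamma=\log(e\kappa/(\epsilon\gamma))$. By \eqref{eqn:crude}, the matrices $T$, $Q$ and their inverses have norm at most $\pp$.

\emph{Gaussian draws.} Let $A$ be $T$ or $Q$, with representation \eqref{eqn:network}. Let $\mathbf B$ be the operator on $E\otimes\R^d$ given by the form $\sum_e\|z_e\|^2_{B_e}$, so $I\preceq\mathbf B\preceq\kappa I$. Let $\mathbf bz=\sum_eb_ez_e$ on this space. Then \eqref{eqn:network} says that $A=\mathbf b\mathbf B^{-1}\mathbf b^\top$. Hence $\|\mathbf b\|_{op}\le\pp$, and $\mathbf b\mathbf B^{-1/2}\xi\sim\N(0,A)$ for a standard Gaussian $\xi$ on $E\otimes\R^d$. For $x\in[1,\kappa]$,
\[
x^{-1/2}=\frac2\pi\int_\R\frac{e^t}{x+e^{2t}}\,dt=\frac{x^{-1/2}}\pi\int_\R\operatorname{sech}\big(t-\tfrac12\log x\big)\,dt\,.
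\]
Both $\operatorname{sech}$ and its Fourier transform decay exponentially. By Poisson summation, the trapezoidal rule with mesh $1/(C\ell_\gamma)$ on $|t|\le C\ell_\gamma$ has error at most $\gamma/\pp$, uniformly in $x$. For each of its $C\ell_\gamma^2$ nodes, $(\mathbf B+e^{2t}I)^{-1}\xi$ minimizes $\frac12\langle z,\mathbf Bz\rangle+\frac12\|z'\|^2$ subject to $z'=e^tz-e^{-t}\xi$. This is a replicated problem of size $2m$. We apply the solver $C\ell_\gamma$ times, starting from $z=0$. In total, $C\ell_\gamma^3$ calls give a vector within mean square distance $\gamma d$ of an exact draw from $\N(0,A)$.

\emph{Minimizations.} After eliminating $c$, each minimization in the two algorithms has the form $\min_x\phi(x)+\frac12\|A_1x-A_2y\|^2$, with $\phi$ $1$-strongly convex, data $y$, and $\|A_2\|_{op}\le\pp$. Subtracting the optimality conditions for two values of $y$ shows that the minimizer is $\pp$-Lipschitz in $y$. At $y=0$ all its blocks equal $x^\star$. A feasible point of the replicated problem is obtained by setting the variables $z$ to zero and the blocks of $x$ to $x_0\pm y$, $x_0+y^a$, or (in the last step) $Y_k$. For the last step we regard $Y_k-x^\star$ as the data. The objective is nonnegative, and at this point it is at most $\pp(d+\|y\|^2)$. By strong convexity, $C\ell_\gamma$ calls give mean square error at most $\gamma(d+\|y\|^2)$.

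\emph{Algorithm \ref{alg:mobility}.} In each round, given the computed $P_j$, the computed points $\tilde x_\pm$ are thus within mean square distance $\pp\gamma d$ of the exact minimizers for an exact Gaussian draw. So $\E\eta\le M\sqrt{\pp\gamma d}$. By Proposition \ref{prop:mobility}, the computed $P$ satisfies \eqref{eqn:good} once $\gamma\le1/(\pp(1+M^2d))$.

\emph{Algorithm \ref{alg:sampler}.} Run the exact and inexact versions with this $P$, the same $k$ and coupled draws. The map $y\mapsto y-\delta Q\nabla F(y)$ fixes $0$ and is nonexpansive in $\|\cdot\|_{Q^{-1}}$. So the exact iterates, and the exact output minus $x^\star$, have second moment at most $\pp d$. The root mean square distances $e_i$ between the two runs, in this norm, satisfy $e_0=0$ and
\[
e_{i+1}\le(1+\pp\sqrt\gamma)\,e_i+\pp\sqrt{\gamma d}\,.
\]
Since $K\le\pp$, for $\gamma\le1/\pp$ the exact and inexact outputs $X,\tilde X$ satisfy $\E\|X-\tilde X\|^2\le\pp\gamma d$.

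We return $\tilde X+V$, with an independent $V\sim\N(0,\frac\epsilon{4\kappa}I)$. By \eqref{eqn:decouple} with $U=X-\tilde X$, and by smoothness,
\[
\ent(\tilde X+V)\ge\ent(X)-\pp\gamma d,\qquad\E f(\tilde X+V)\le\E f(X)+\pp\sqrt\gamma\,d+\epsilon d/8\,.
\]
With \eqref{eqn:gibbs} and Proposition \ref{prop:accuracy}, this gives \eqref{eqn:goal} for $\gamma=(e\kappa/\epsilon)^{-C}(1+M^2d)^{-1}$. The number of calls is at most $C(J+KN)\ell_\gamma^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
We exhibit a solver for problems of size $m$ in each setting. Suppose first that Hessian--vector products (of $f$, of one $f_i$, or one coordinate of such a product) are available at the price of one query.

(a) The objective of \eqref{eqn:replicated} has condition number at most $\kappa$, and its gradient costs $m$ queries. Nesterov's method \cite{nesterov} is a solver using $\mathcal O(\ell\sqrt\kappa)$ such gradients.

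(b) Replacing $f$ by $f_i$ and $\nabla^2f$ by $\nabla^2f_i$ in every $\phi_e$ writes the objective as an average of $n$ convex, $\kappa$-smooth functions. The gradient of each costs $m$ queries. For such an average with strong convexity constant $1$, the method of \cite{varag} halves the expected squared distance to the solution with $\mathcal O(\ell(n+\sqrt{n\kappa}))$ component gradients.

(c) Split $E\otimes\R^d$ into $d$ orthogonal blocks, where block $i$ consists of the $i$th coordinates of all the $z_e$. The objective is $L_i$-smooth along block $i$, and a block gradient costs $m$ queries. After $t$ block gradients, accelerated coordinate descent \cite{ns} has expected suboptimality at most $C(\sum_i\sqrt{L_i})^2\|z-z^\star\|^2/t^2$. It is therefore a solver for $t=\mathcal O(\sum_i\sqrt{L_i})$.

Finally, replace each product $\nabla^2f(x)z$ by $[\nabla f(x+tz)-\nabla f(x)]/t$, and likewise for components and single coordinates. This takes two queries and has error at most $Mt\|z\|^2$, which can be made smaller than any given tolerance by the choice of $t$. Each of the three solvers takes a fixed number of steps. Each step is a Lipschitz function of the earlier iterates and of these errors, with a constant depending only on the problem parameters. The output of a solver therefore changes by an arbitrarily small amount, which can be absorbed in the tolerance $\gamma$ of Proposition \ref{prop:inexact}.
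\end{proof}

\begin{remark}
The converse reduction is elementary. Suppose that we wish to minimize $f$ on $\R^k$ and know that $\|x_0-x^\star\|\le D$. Take $d=100k$ and $a=\sqrt d/D$, and sample from the potential $a^2f(x/a)+\frac12\|x'\|^2$ on $\R^k\times\R^{d-k}$ with $\epsilon=1/200$. The $W_2$ error is at most $\sqrt d/10$, and $\E\|x-ax^\star\|^2\le k=d/100$ under the target. So the point $x/a$ obtained from the sample is within root mean square distance $D/5$ of $x^\star$. Improving any of the three rates of Theorem \ref{thm:rates} by a polynomial factor would thus improve the corresponding rate for minimizing functions with Lipschitz Hessian.
\end{remark}

\section{Discussion}
At fixed accuracy per coordinate, dissipation can be adapted to curvature without knowing the spectrum, and without letting the friction depend on position. A constant matrix assembled from $\mathcal O(\log\log\kappa)$ Hessians suffices. The ill-conditioning that remains sits in convex minimizations, and the momentum responsible for the acceleration is that of the optimizer.

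Three questions remain open here. The first is the true dependence on $\epsilon$, since our choice $K\approx\delta^{-12}$ makes the method impractical as stated. The second is whether Theorem \ref{thm:rates} holds without the Lipschitz Hessian, which we use only to evaluate Hessians at inexact points and by finite differences. The third is whether a plain HMC scheme, with no inner optimization, can attain the same rates.

\end{document}
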